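# Waiting in Place of Foresight: Dynamic Content Caching in Broadcast Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a backend server that broadcasts to $L$ local caches, each with its own capacity and its own users. The contents keep changing at the server. The system pays for fetching, for the age-of-version of what it serves, and for making requests wait. Requests and updates are independent Poisson processes with arbitrary known rates. The link is error free, signalling is free, and contents are long bit strings that may be delivered in pieces. We construct a causal policy that serves waiting requests by coded multicasts and uses $1+\varepsilon$ times the given capacities. Its average cost is at most $C_\varepsilon$ times the sum of the optimal *clairvoyant* cost and the waiting cost of $L\log 2L$ requests. Here $C_\varepsilon$ depends on $\varepsilon$ alone, and a clairvoyant policy knows all future requests and updates and may use any adaptive, nonlinear code. The same policy is within a factor $C_\varepsilon\log 2L$ of the best causal policy, with no additive term. We also show that causal policies that never wait, or that handle only whole contents, can cost $\Omega(L)$ times more. The additive term cannot be reduced to $o(L)$ waiting requests, and the clairvoyant guarantee fails without extra memory.

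## I. Introduction

News feeds, catalogues and similar contents change while copies of them sit in caches. A cache that receives a request can serve an old copy, fetch a new one, or hold the request so that a later fetch serves several users. Koley and Singh [1] attached an ageing cost, a fetching cost and a waiting cost to these choices. They solved the single content problem and proposed a Whittle index policy for one cache. They left open wireless links and networks of caches with separate user bases. We treat the two together, with one server broadcasting to many different caches.

In a single cache, waiting lets requests for the *same* content share a fetch. On a broadcast link, it also lets requests for *different* contents do so. If each of two caches holds what the other needs, one XOR serves both. Poisson requests never coincide, so such an opportunity arises only when some request waits. The problem then ceases to be a restless bandit. A cache may store any function of the contents, including contents its users never request, and may rewrite its memory after every broadcast it overhears. A lower bound has to cover all such policies.

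Our main finding is that waiting and coding together are nearly as good as knowing the future. Suppose a content is broadcast once every $T$ time units and a cache receives requests for it at rate $r$. A clairvoyant cache keeps it only in the periods in which it will be requested, and so spends at most $rT$ units of memory on average. We obtain the same memory figure without any prediction, by turning the periodic broadcasts into a coded stream from which waiting requests are served. We then show that no clairvoyant policy can do much better.

### A. Related Work

Age-of-version (AoV) costs for caches were introduced in [2]. Index policies for one cache appear in [1], [3], server-initiated refreshes in [4], and broadcasting of a single content to many users in [5]. These works move whole contents.

Coded multicasting is due to Maddah-Ali and Niesen [6], [7]. In their model the caches are filled once and all requests arrive together. For equal caches, the optimal rate is known within a constant factor under uniform [9], arbitrary common [10] and multi-level [11] popularities. For user-dependent popularities, the case of two users and two files is solved in [12]. It is also known that storing only what one's own users want can lose an unbounded factor [13]. Pedarsani et al. [14] treat a changing library with synchronous, uniform requests. Niesen and Maddah-Ali [15] raised the tradeoff between coding gain and delay and gave merging rules for a fixed random placement. Asynchronous delivery for a given uncoded placement is studied in [16]. We know of no earlier comparison with clairvoyant coded policies, and of no earlier order bound against adaptive policies when popularities and capacities are arbitrary.

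We borrow several tools. The XOR delivery and the use of segments for asynchronous requests come from [7], and unequal caching fractions from [8]. Grouping contents into levels follows [11]. Lemma 9(a) is the chain rule argument of [9], and Lemma 9(b) is a weighted relative of the subset entropy inequality used in [11]. Our rounding is the filtering of Lin and Vitter [17]. Comparison with a clairvoyant policy that has less memory goes back to [18].

### B. Our Contribution

All results are for the model of Section II.

1. For infinite capacities, we determine the optimal cost within a constant factor (Theorem 1).
2. For arbitrary finite capacities and rates, and suitably long contents, we give a causal policy that uses $1+\varepsilon$ times the memory. It is within a constant factor of the clairvoyant optimum, up to an additive $O(c_wL\log 2L)$, where $c_w$ is the waiting cost per unit time. It is also within a factor $O(\log 2L)$ of the causal optimum (Theorem 2). The constants depend only on $\varepsilon$. The result extends to links of unequal quality (Corollary 7).
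3. We show that the clairvoyant guarantee needs waiting, more than whole-content transfers, and extra memory. Its additive term is optimal up to the logarithm (Section V).

The main new step is a lower bound that holds along every request sequence. It tracks the information that a random set of caches holds about each content, with the size of the set tuned to the content.

## II. System Model

A server hosts $N$ contents and is connected to $L$ caches. Cache $\ell$ has capacity $M_\ell\ge1$. We write $\log$ for $\log_2$, and powers of two may have negative exponents.

*Content updates.* Content $n$ is updated according to a Poisson process of rate $\lambda_n\ge0$. Each version is a string of $B$ fair bits, independent of everything else. Let $W_n$ be the sequence of all versions of content $n$. Message lengths, memories and entropies are measured in units of $B$ bits. The AoV of a version is the number of updates since it was created.

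*Content requests.* Requests for content $n$ reach cache $\ell$ as a Poisson process of rate $r_{\ell n}\ge0$. Put $R_n=\sum_\ell r_{\ell n}$, and assume that some rate is positive. All request and update processes are independent.

*Broadcasts.* At the $k$th decision epoch $e_k$, the server broadcasts a possibly empty message $X_k$, a function of the versions created so far. Every cache hears it at once and without error. From $X_k$ and its memory $Z_\ell$, cache $\ell$ computes its new memory, of size at most $M_\ell$, and the bits that it hands to its users. The caches start empty. We write $Z_S(t)$ for the memories of the caches in a set $S$ at time $t$.

*Request queues.* A user receives only bits of the content it requested, possibly over several epochs. It leaves once it holds one complete version. Let $Q_{\ell n}(t)$ be the number of waiting requests for content $n$ at cache $\ell$, and let $Q(t)$ be their total.

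*Fetching, ageing and waiting costs.* Broadcasting costs $c_f>0$ per $B$ bits. A departing request costs $c_a\ge0$ times the current AoV of its version. Every waiting request costs $c_w>0$ per unit time. We choose the unit of cost so that $c_f=1$.

### A. The Optimal Content Caching and Delivery Problem

Let $\xi$ consist of all request and update times and a random seed. A policy maps $\xi$ to a locally finite sequence of epochs and to the maps used at those epochs. These specify the message lengths, the encoders, the memory updates and the bits delivered. The maps need not be linear, decoding is exact, and signalling is free, so the server knows the request queues.

A *clairvoyant* policy may depend on $\xi$ in any way. A policy is *causal* if what it does up to time $t$ depends only on the seed and on the requests and updates up to $t$. For $L=1$, the causal policies include those of [1].

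Let $X(u)$ be the total length broadcast and $C(u)$ the total cost incurred up to time $u$. The average cost of a policy $\pi$ is
$$J(\pi)=\limsup_{u\to\infty}\mathbb E[C(u)]/u.$$
Let $J_{\rm off}$ and $J_{\rm on}$ be the infima of $\liminf_u \mathbb E[C(u)]/u$ over clairvoyant and causal policies, respectively, with capacities $M_\ell$. Thus $J_{\rm off}\le J_{\rm on}$.

## III. Infinite Caching Capacity

With unlimited memory, every cache can keep the last broadcast version of every content, and only freshness matters. Define
$$\varphi_n=\min\big\{R_n,\ \lambda_n,\ \sqrt{c_a\lambda_nR_n},\ \sqrt{c_wR_n}\big\}.$$
The *refresh rule* of content $n$ is determined by a term that attains this minimum. In the order of the four terms, the rules are as follows.

1. Broadcast the content at each request for it.
2. Broadcast it at each update.
3. Broadcast it every $1/\varphi_n$ time units.
4. Broadcast it every $1/\varphi_n$ time units, and hold all requests for it until its next broadcast.

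**Theorem 1.** *For any capacities, $J_{\rm off}\ge\frac18\sum_n\varphi_n$. With infinite capacities, the refresh rules give a causal policy of cost at most $2\sum_n\varphi_n$.*

*Proof.* See Appendix A.

## IV. Finite Caching Capacity

The following is our main result.

**Theorem 2.** *For each $0<\varepsilon\le1$ there is a constant $C_\varepsilon=O(\varepsilon^{-3}\log(2/\varepsilon))$, depending only on $\varepsilon$, with the following property. For every choice of $N$, $L$, capacities, rates and costs, there is an integer $B_0$ such that, whenever $B_0$ divides $B$, some causal policy $\pi$ with capacities $(1+\varepsilon)M_\ell$ satisfies both*
$$J(\pi)\le C_\varepsilon\big(J_{\rm off}+c_wL\log 2L\big)\tag{1}$$
*and*
$$J(\pi)\le C_\varepsilon\log(2L)\,J_{\rm on}.\tag{2}$$

Throughout this section, let
$$\eta=\frac{\varepsilon}{18},\qquad \Lambda=\lceil\log L\rceil+2,\qquad \sigma_\ell=\frac{\eta M_\ell}{\Lambda},\qquad \omega_\ell=\frac{c_w}{\sigma_\ell}.$$

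### A. Single content problem with holding costs

We give each content a period $T\in(0,\infty]$, at a cost rate $1/T$. Each cache then picks one option from Table I for that content. Only *store* and *fetch* are allowed when $T=\infty$. For now the entries are definitions. Section IV-C shows how to realize them.

**Table I.** Options of cache $\ell$ for content $n$ with period $T$.

| Option | A request is served | Memory | Cost rate |
|---|---|---|---|
| store | from a full local copy | $1$ | $0$ |
| code | from a coded stream | $r_{\ell n}T$ | $\omega_\ell r_{\ell n}T$ |
| wait | by the next periodic broadcast | $0$ | $c_wr_{\ell n}T$ |
| fetch | by an immediate broadcast | $0$ | $r_{\ell n}$ |

Let $\mathcal T$ consist of $\infty$ and the powers of two in $[T_-/2,T_+]$, where $T_-=1/\sum_nR_n$ and $T_+$ is the maximum of $1/c_w$ and the finite values $1/r_{\ell n}$.

Consider the following linear program. Its nonnegative variables satisfy $\sum_{T\in\mathcal T}x_{nT}=1$ and $\sum_o x_{\ell nTo}=x_{nT}$, where $o$ ranges over the options. They are the probabilities of the periods and the options. The program minimizes the total expected cost rate of periods and options, subject to the expected memory at each cache $\ell$ being at most $(1+6\eta)M_\ell$. Let $\Phi$ be its value.

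As in [1], pricing memory separates the contents. We now need one holding cost $\gamma_\ell\ge0$ for each cache. For a set $\mathcal A$ of caches, define
$$g_{\ell n}(T)=\min\{\gamma_\ell,\ (\gamma_\ell+\omega_\ell)r_{\ell n}T,\ c_wr_{\ell n}T,\ r_{\ell n}\},$$
$$\psi_n^{\mathcal A}(\gamma)=\inf_{T>0}\Big\{\frac2T+\sum_{\ell\in\mathcal A}g_{\ell n}(T)\Big\},$$
$$\Psi^{\mathcal A}(\gamma)=\sum_n\psi_n^{\mathcal A}(\gamma)-(1+6\eta)\sum_{\ell\in\mathcal A}\gamma_\ell M_\ell .$$
We omit $\mathcal A$ when it contains all the caches.

**Lemma 3.** *There is $\gamma\ge0$ with $\Phi\le\Psi(\gamma)$.*

*Proof.* The program is feasible, since *fetch* uses no memory. Put $g_{\ell n}(\infty)=\min\{\gamma_\ell,r_{\ell n}\}$. By strong duality, for some $\gamma\ge0$,
$$\Phi=\sum_n\min_{T\in\mathcal T}\Big\{\frac1T+\sum_\ell g_{\ell n}(T)\Big\}-(1+6\eta)\sum_\ell\gamma_\ell M_\ell.$$
Fix any $T>0$. If $T\ge T_+$, then $g_{\ell n}(T)=g_{\ell n}(\infty)$. If $T\le T_-$, then $\sum_\ell g_{\ell n}(\infty)\le1/T$. Otherwise, round $T$ down to a power of two. In each case, the minimum over $\mathcal T$ is at most $2/T+\sum_\ell g_{\ell n}(T)$. ∎

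### B. Lower bounds on the optimal cost

The next two lemmas apply to all policies of Section II and to every $B$. The first covers caches whose memory is expensive, and the second covers the rest.

**Lemma 4.** *If $\gamma_\ell\ge\omega_\ell$ for all $\ell\in\mathcal A$, then $\Psi^{\mathcal A}(\gamma)\le4\eta^{-2}\ln(1/\eta)\,J_{\rm off}$.*

**Lemma 5.** *If $\gamma_\ell\le\omega_\ell$ for all $\ell\in\mathcal A$, then $\Psi^{\mathcal A}(\gamma)\le2\eta^{-2}\Lambda\,J_{\rm on}$.*

*Proof.* See Appendices B–D.

### C. Content caching and delivery policy

*Rounding.* Take an optimal solution of the linear program. Let $\bar\nu_n$ be the mean of $1/T$ for content $n$, and let $\bar c_{\ell n}$ be the mean cost rate of its option at cache $\ell$. Let $T_n$ be the largest power of two not exceeding $\eta/\bar\nu_n$, with $T_n=\infty$ if $\bar\nu_n=0$.

For each $(\ell,n)$, consider the outcomes $(T,o)$ of positive probability that have $T\ge\eta/\bar\nu_n$ and cost rate at most $\bar c_{\ell n}/\eta$. Choose one with the least memory, and use its option with period $T_n$. Finally, replace *code* by *store* if $r_{\ell n}T_n>1$, and otherwise by *fetch* if $\omega_\ell T_n>1$.

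*Placement.* The $N_T$ contents with $T_n=T<\infty$ form *level* $T$. The *members* of this level are the caches with $\omega_\ell T\le1$. Each nonempty level with at least one member is run separately, as follows.

For a member $\ell$, let $b_\ell$ be the sum of $r_{\ell n}$ over the contents of the level for which it uses *code*. Put
$$m_\ell=Tb_\ell+\sigma_\ell\min\{1,L\omega_\ell T\},\qquad \nu=\frac{4N_T}{T}.$$
Let $\mu_\ell$ be the power of two in $[2m_\ell/T,\,4m_\ell/T)$, and let $q_\ell=\mu_\ell/(\mu_\ell+\nu)$.

Split every content of the level into parts indexed by the sets $U$ of members. Part $U$ has size
$$P(U)=\prod_{\ell\in U}q_\ell\prod_{\ell\notin U}(1-q_\ell),$$
where the products run over members, and it is stored by the caches in $U$. In addition, each cache holds in full the contents for which it uses *store*.

*Delivery.* Each member keeps a first-come first-served queue of its *code* requests of the level. Rounds take place every $\Delta=1/\max_\ell\mu_\ell$ time units. For cache $\ell$, each part is cut into $1/(\mu_\ell\Delta)$ equal slices, and this number is an integer.

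In a round, the server sends one XOR for every nonempty set $U$ of members. Each $\ell\in U$ with a nonempty queue contributes the next slice of part $U\setminus\{\ell\}$ of the content requested at the head of its queue.

Requests under the other three options are served as in Table I. For this purpose, content $n$ is broadcast in full every $T_n$ time units.

*Freshness.* All contents are broadcast at time $0$, and each then follows its refresh rule from Section III. Requests held by rule 4 bypass the mechanism above.

Whenever a content is broadcast in full, for whatever reason, the current version is sent. All caches overwrite their bits of it, and all requests waiting for it are served. A request served in this way stays in its coded queue as a dummy. Coded slices always refer to the version last broadcast in full.

All slice sizes are rational, and we let $B_0$ be a common denominator.

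**Lemma 6.** *This policy is causal, fits in capacities $(1+\varepsilon)M_\ell$, and costs at most $12\Phi/\eta+2\sum_n\varphi_n$.*

*Proof.* See Appendix E.

*Proof of Theorem 2.* By Lemma 6 and Theorem 1,
$$J(\pi)\le12\Phi/\eta+16J_{\rm off}.$$
Take $\gamma$ from Lemma 3. Each $\psi_n$ is nondecreasing in $\gamma$, and $\omega_\ell M_\ell=c_w\Lambda/\eta$. Applying Lemma 4 to $\gamma+\omega$ gives
$$\Phi\le\Psi(\gamma+\omega)+(1+6\eta)\frac{c_wL\Lambda}{\eta}\le\frac{4\ln(1/\eta)}{\eta^2}J_{\rm off}+\frac{2c_wL\Lambda}{\eta}.$$
Since $\Lambda\le3\log 2L$, this proves (1).

For (2), let $\mathcal A=\{\ell:\gamma_\ell\ge\omega_\ell\}$. Using the smaller of two periods shows that $\psi_n\le\psi_n^{\mathcal A}+\psi_n^{\mathcal A^c}$. Hence $\Phi\le\Psi^{\mathcal A}(\gamma)+\Psi^{\mathcal A^c}(\gamma)$. Apply Lemma 4 to the first term and Lemma 5 to the second, and use $J_{\rm off}\le J_{\rm on}$. ∎

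**Remark 1 (Many contents).** If $\sum_n\varphi_n\ge c_wL\log 2L$, then Theorem 1 turns (1) into a constant factor guarantee. This holds for large $N$ when the costs are fixed and positive, the rates $R_n$ and $\lambda_n$ are bounded below by positive constants, and $L\log 2L=o(N)$.

**Remark 2 (Waiting for a stale copy).** In a single cache, it never pays to make a request wait and then serve it a stale copy [1, Proposition 1]. The *code* option may do exactly this, because the side information at the other caches belongs to the last broadcast version.

**Remark 3 (Complexity).** The periods, options and fractions $q_\ell$ come from a linear program of polynomial size, and the caches never need to know an AoV. As in [7], however, a content may be split into $2^L$ parts, so $B_0$ can be very large.

Wireless links differ in quality. Suppose that cache $\ell$ has a threshold $c_f^\ell>0$. The server chooses a price $c$ for each broadcast and pays $c$ per $B$ bits. The broadcast is heard by exactly those caches with $c_f^\ell\le c$.

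**Corollary 7.** *Theorem 2 holds in this model with $4C_\varepsilon$ in place of $C_\varepsilon$.*

*Proof.* Let group $j$ consist of the caches with $2^j\le c_f^\ell<2^{j+1}$, and regard it as a separate network with $c_f=2^{j+1}$. Any policy induces a policy for group $j$, by sending it all broadcasts of price at least $2^j$. A broadcast of price $c$ is then charged at most $\sum_{j:2^j\le c}2^{j+1}\le4c$ in total. The ageing and waiting costs are unchanged, and causality is preserved. So the optimal costs of the groups sum to at most $4J_{\rm off}$, respectively $4J_{\rm on}$. Now run the policy of Theorem 2 separately in each group. ∎

## V. Comparisons

We show that the features of (1) are needed, even for identical static contents. Let $r_{\ell n}=r$ and $\lambda_n=0$. For a given policy, let $F$ and $\bar Q$ be the upper limits of $\mathbb E[X(u)]/u$ and $u^{-1}\int_0^u\mathbb E[Q(t)]\,dt$.

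**Proposition 8.**

*(a) Let $N\ge L$ be a multiple of $4$, and let $M_\ell=N/2$. Then $J_{\rm off}\le8Nr$. Every causal policy with capacities $3N/4$ satisfies*
$$F\ge\frac{LNr}{128(16+\bar Q)}.$$

*(b) In the same instance with $c_w=Lr$, a causal policy with capacities $3N/4$ that stores, broadcasts and delivers only whole contents costs at least $LNr/4$.*

*(c) Let $L=1$, $N=d^2$, $M_1=N-d$ and $c_w=r$. Then $J_{\rm on}\ge(1-1/e)rd$, while $J_{\rm off}\le(1+o(1))rd/\ln d$ as $d\to\infty$.*

*Proof.* See Appendix F.

### A. Comparison to policies without coding or waiting

Take the instance in (a) with $c_w=Lr$, $\varepsilon=1/2$ and $N\ge L^2\log 2L$. By (1), our policy costs $O(Nr)$. With the same memory, every causal policy that handles only whole contents costs $\Omega(LNr)$ by (b). This includes every causal index policy over whole contents. By (a), the same lower bound holds for every causal policy that never makes a request wait, however it codes.

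### B. Effect of the waiting cost

Suppose that (1) held for $\varepsilon=1/2$ with additive term $\alpha(L)c_wL$, where $0<\alpha(L)\to0$. In (a), take $N=4L$ and $c_w=Nr/(L\alpha(L))$. The supposed upper bound is then $O(Nr)$.

On the other hand, $J(\pi)\ge\max\{F,c_w\bar Q\}$. Separating the cases $\bar Q<16$ and $\bar Q\ge16$ gives
$$J(\pi)\ge Nr\min\Big\{\frac{L}{4096},\ \frac1{16\sqrt{\alpha(L)}}\Big\}.$$
This is a contradiction for large $L$. Hence the additive term is optimal up to the factor $\log 2L$.

### C. Effect of the extra memory

In (c), the additive term of (1) is $r$, which is negligible, and $J_{\rm on}/J_{\rm off}\to\infty$. So no causal policy satisfies (1) with $\varepsilon=0$. This is the logarithmic gap familiar from paging [19], which survives both coding and waiting.

## VI. Conclusion

We studied fetching, ageing and waiting costs in a broadcast network of caches with arbitrary Poisson user bases. With $1+\varepsilon$ times the memory and suitably long contents, a causal coded policy is within a constant factor of every clairvoyant policy, up to the cost of $O(\log 2L)$ waiting requests per cache. It is also within a factor $O(\log 2L)$ of every causal policy.

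We do not know whether these logarithms can be removed, and we have not optimized $C_\varepsilon$. It also remains to find how much of the gain survives when contents can be split into only a few parts.

## Appendix

### A. Proof of Theorem 1

Let $K$ be Poisson with mean $\rho$, and let $x>0$ and $y\ge0$. With $p=\min\{1,y/x\}$, we have $\min\{x,yK\}\ge x(1-(1-p)^K)$. Therefore
$$\mathbb E\min\{x,yK\}\ \ge\ x\big(1-e^{-\rho\min\{x,y\}/x}\big)\ \ge\ (1-1/e)\min\big\{x,\rho\min\{x,y\}\big\}.\tag{3}$$

*Upper bound.* Each rule has fetching cost $\varphi_n$. Under rules 1, 2 and 4, every request receives the current version. Under rule 3, the mean AoV is at most $\lambda_n/\varphi_n$, so the ageing cost is at most $c_aR_n\lambda_n/\varphi_n=\varphi_n$. Only rule 4 makes requests wait, at a cost of at most $c_wR_n/\varphi_n=\varphi_n$. If $\varphi_n=0$, the content costs nothing after one initial broadcast.

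*Lower bound.* Given $\xi$, the versions delivered by time $u$ are independent and are functions of the broadcasts. So $X(u)$ is at least the number of distinct versions delivered, and we may charge one unit to each.

Fix $n$ with $\varphi_n>0$, and put $t=1/\varphi_n$. Cut time into blocks of length $3t$. In a block, let $V$ be the number of updates in the first third and $K$ the number of requests in the middle third.

If a version created in the block is delivered in the block, we charge one unit. Otherwise, each of the $K$ requests either waits through the last third or leaves with an AoV of at least $V$. Thus content $n$ contributes at least
$$\min\big\{1,\ K\min\{c_aV,c_wt\}\big\}$$
in the block.

By the definition of $\varphi_n$, each of $R_nt$, $\lambda_nt$, $c_a\lambda_nR_nt^2$ and $c_wR_nt^2$ is at least $1$. Applying (3) to $K$ gives a conditional mean of at least $(1-1/e)\min\{1,c_aR_ntV\}$. Applying it to $V$ gives a mean of at least $(1-1/e)^2$. Since $(1-1/e)^2/3>1/8$, summing over blocks and contents proves the claim. ∎

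### B. An entropy lemma

Fix a policy and condition on $\xi$. All entropies below are taken over the bits of the contents. Take any list of distinct contents, relabel them $1,2,\dots$, and write $W_{<n}=(W_1,\dots,W_{n-1})$. Define
$$Y_n(S,a)=I\big(W_n;Z_S(a)\mid W_{<n}\big).$$
This is nonnegative and nondecreasing in $S$.

**Lemma 9.** *Let $S_1\subseteq S_2\subseteq\cdots$ be sets of caches.*

*(a) For any finite-valued random variable $X$ and memories taken at any fixed time,*
$$\sum_nI(W_n;X\mid Z_{S_n},W_{<n})\le H(X).$$

*(b) Give cache $\ell$ an independent exponential clock of rate $\theta_\ell\ge0$, and let $S(t)$ be the set of caches whose clocks have rung by $t$. If $0<t_1\le t_2\le\cdots$, then, averaging over the clocks,*
$$\sum_n\frac{\mathbb E\,Y_n(S(t_n),a)}{t_n}\le\sum_\ell\theta_\ell M_\ell.$$

*(c) Put $i_{nk}=I(W_n;X_k\mid Z_{S_n}(e_k-),W_{<n})$. Then $\sum_ni_{nk}$ is at most the length of $X_k$. If a request for content $n$ reaches a cache in $S_n$ after time $a$ and leaves by time $a'$, then*
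$$Y_n(S_n,a)+\sum_{k:\,a<e_k\le a'}i_{nk}\ge1.$$

*Proof.* (a) Let $f_n=H(X\mid Z_{S_n},W_{<n})$, and append a copy of the last set to the sequence of sets. The $n$th term is $f_n-H(X\mid Z_{S_n},W_{\le n})$, which is at most $f_n-f_{n+1}$. The sum telescopes.

(b) Let $h_n(t)=\mathbb E\,H(Z_{S(t)}(a)\mid W_{\le n})$. Then $h_n(0)=0$ and
$$h_n'(t)=\sum_\ell\theta_\ell\,\mathbb E\,H\big(Z_\ell(a)\mid Z_{S(t)}(a),W_{\le n}\big).$$
This derivative is nonincreasing in $t$ and at most $\sum_\ell\theta_\ell M_\ell$. Hence $h_n(t)/t$ has the same two properties. The $n$th term of the sum is
$$\frac{h_{n-1}(t_n)-h_n(t_n)}{t_n}\le\frac{h_{n-1}(t_n)}{t_n}-\frac{h_n(t_{n+1})}{t_{n+1}},$$
where we repeat the last value of $t_n$ if needed. The sum telescopes to at most $h_0(t_1)/t_1$.

(c) The first claim follows from (a). For the second, let $D$ denote the bits that the user currently holds, which are a function of $W_n$. Consider $I(W_n;Z_{S_n},D\mid W_{<n})$. It equals $Y_n(S_n,a)$ at time $a$. It is at least $1$ when the user leaves, because $D$ then contains a whole version.

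At epoch $k$, the new pair $(Z_{S_n},D)$ is a function of the old pair and $X_k$. So the quantity increases by at most
$$I(W_n;X_k\mid Z_{S_n},D,W_{<n})=H(X_k\mid Z_{S_n},D,W_{<n})-H(X_k\mid Z_{S_n},W_{\le n})\le i_{nk}.\qquad∎$$

### C. Proof of Lemma 4

*Common setup for Lemmas 4 and 5.* All sums over caches are over $\mathcal A$. A content with $\sum_\ell g_{\ell n}\equiv0$ has $\psi_n^{\mathcal A}=0$ and is ignored. For any other content, continuity gives $T_n$ with
$$T_n\sum_\ell g_{\ell n}(T_n)=1/\eta.\tag{4}$$
These periods are used only in Appendices C and D, and are unrelated to those of the policy. List the contents in nondecreasing order of $T_n$.

Write $g_{\ell n}=g_{\ell n}(T_n)$, $G=\sum_{\ell,n}g_{\ell n}$ and $\Gamma=\sum_\ell\gamma_\ell M_\ell$. By (4), $\sum_n\psi_n^{\mathcal A}\le(1+2\eta)G$. Since $\eta\le1/18$, we have $(1+2\eta)/(1-3\eta)\le1+6\eta\le2$. Consequently, for any $E\ge0$,
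$$(1-3\eta)G\le\Gamma+E\quad\Longrightarrow\quad\Psi^{\mathcal A}(\gamma)\le2E.\tag{5}$$

*A bound along each request sequence.* Put $\kappa=2\ln(1/\eta)$, $\delta=\eta^2/\kappa$ and $t_n=\kappa T_n$, and let $t^*=\max_nt_n$. Use the clocks of Lemma 9(b), with rates $\delta\gamma_\ell$ on $\mathcal A$ and zero elsewhere. The sets $S_n=S(t_n)$ are nested.

Let $\mathcal C_n(a)$ be the set of caches in $\mathcal A$ at which some request for $n$ both arrives and leaves within $(a,a+t_n]$. By Lemma 9(c),
$$\mathbb 1\{S_n\cap\mathcal C_n(a)\ne\emptyset\}\le Y_n(S_n,a)+\sum_{k:\,a<e_k\le a+t_n}i_{nk}.$$
Divide by $t_n$, sum over $n$, average over the clocks, and integrate over $a\in[0,u]$. For content $n$, each epoch is counted on a set of values of $a$ of measure at most $t_n$. Lemma 9(b) and (c) therefore give
$$\sum_n\int_0^u\frac{1-\exp\big(-\delta t_n\sum_{\ell\in\mathcal C_n(a)}\gamma_\ell\big)}{t_n}\,da\le u\delta\Gamma+X(u+t^*).\tag{6}$$

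Fix $n$ and $a$, and let $K_\ell$ be the number of requests for $n$ that reach cache $\ell$ in the window. If $\ell\notin\mathcal C_n(a)$, all of them are still waiting at time $a+t_n$. Put
$$x_\ell=\min\{\eta,\delta\gamma_\ell t_n\},\qquad y=c_wt_n.$$
Since $1-e^{-(v+v')}\le1-e^{-v}+v'$ for $v,v'\ge0$, the integrand in (6) plus $c_w\sum_\ell Q_{\ell n}(a+t_n)$ is at least
$$\frac{1}{t_n}\Big(1-\exp\Big(-\sum_\ell\min\{x_\ell,yK_\ell\}\Big)\Big).\tag{7}$$
Hence the integral of (7) over $[0,u]$, summed over $n$, is at most $u\delta\Gamma+C(u+t^*)$. Expression (7) does not depend on the policy, which is why the bound covers clairvoyant policies.

*Taking expectations.* The $K_\ell$ are independent and Poisson with means $\rho_\ell=\kappa r_{\ell n}T_n$. Let $z_\ell=\eta^2T_ng_{\ell n}$. Then $\sum_\ell z_\ell=\eta$ by (4). Also $z_\ell\le x_\ell$, since $g_{\ell n}\le\gamma_\ell$ and $\delta t_n=\eta^2T_n$.

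As $\omega_\ell\le\gamma_\ell$, the number $g_{\ell n}$ is at most each of $r_{\ell n}$, $2\gamma_\ell r_{\ell n}T_n$ and $c_wr_{\ell n}T_n$. These give, in turn,
$$\rho_\ell\eta\ge\kappa z_\ell,\qquad\rho_\ell\delta\gamma_\ell t_n\ge\kappa z_\ell/2,\qquad\rho_\ell y\ge\kappa z_\ell.$$
Thus $\rho_\ell\min\{x_\ell,y\}\ge z_\ell\ln(1/\eta)$. For $c\ge0$, the function $x(1-e^{-c/x})$ is nondecreasing in $x$. So (3) yields
$$\mathbb E\min\{x_\ell,yK_\ell\}\ge(1-\eta)z_\ell.$$

Now $1-e^{-v}\ge(1-\eta/2)v$ on $[0,\eta]$. Hence
$$\mathbb E\,e^{-\min\{x_\ell,yK_\ell\}}\le1-(1-3\eta/2)z_\ell.$$
By independence, the mean of (7) is at least
$$\frac{1-e^{-(1-3\eta/2)\eta}}{t_n}\ge\frac{(1-2\eta)\eta}{t_n}=(1-2\eta)\,\delta\sum_\ell g_{\ell n}.$$
Dividing by $u$ and letting $u\to\infty$ gives $(1-2\eta)G\le\Gamma+J_{\rm off}/\delta$. Now apply (5). ∎

### D. Proof of Lemma 5

Fix a causal policy, and keep the common setup of Appendix C. This time the sets of caches are chosen according to the requests.

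*Marks and classes.* Keep a pair $(\ell,n)$ if $g_{\ell n}\ge1/(LT_n)$. Put $d_{\ell n}=\eta^2g_{\ell n}$ for kept pairs and $d_{\ell n}=0$ for the others. Write $D_\ell=\sum_nd_{\ell n}$ and $D=\sum_\ell D_\ell$. By (4),
$$\sum_\ell d_{\ell n}\le\frac{\eta}{T_n},\qquad d_{\ell n}\le\eta^2\gamma_\ell,\qquad D\ge(1-\eta)\eta^2G.\tag{8}$$
Mark each request of a kept pair independently with probability $d_{\ell n}/r_{\ell n}\le1$. The marks are used only in the analysis. Marked requests form independent Poisson processes of rates $d_{\ell n}$.

Let $w=c_w\Lambda/\eta$, which equals $\omega_\ell M_\ell$ for every $\ell$. The *class* of a kept pair is the largest power of two $\tau$ that does not exceed $\min\{1,\omega_\ell T_n\}/w$. For a kept pair,
$$1/L\le g_{\ell n}T_n\le\gamma_\ell T_n\le\omega_\ell T_n,$$
so there are at most $\Lambda$ classes. Moreover, $g_{\ell n}\le2r_{\ell n}\min\{1,\omega_\ell T_n\}$, because $\gamma_\ell\le\omega_\ell$. Hence
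$$\tau\le\frac{T_n}{M_\ell}\le T_n,\qquad\frac{d_{\ell n}}{r_{\ell n}}\le4\eta^2w\tau\le\Lambda c_w\tau.\tag{9}$$

*One window.* Fix a class $\tau$ and a time $a$. In this step, "marked" means marked, of class $\tau$, and arriving in $(a,a+\tau]$. Let $S_n$ be the set of caches that receive a marked request for some content $n'\le n$. These sets are nested.

Call a marked request *bad* if it is still waiting at time $a+\tau$, or if there is another marked request for the same content. The remaining marked requests are for distinct contents. Lemma 9(c) gives
$$X(a+\tau)-X(a)\ \ge\sum_{\text{marked requests}}\big(1-Y_n(S_n,a)\big)-\#\{\text{bad requests}\},\tag{10}$$
where $n$ in each term is the requested content.

We use the Mecke formula [20, Theorem 4.1]. It states that the mean of a sum over the points of a Poisson process equals the integral, against the intensity, of the mean of the summand when one extra point is inserted.

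By this formula, (8) and (9), the pair $(\ell,n)$ contributes on average at most $\tau d_{\ell n}\cdot\eta$ requests that are bad for the second reason. The marks are independent of the policy. So the pair contributes on average at most $\Lambda c_w\tau\,\mathbb E\,Q_{\ell n}(a+\tau)$ requests that are bad for the first reason.

By causality, the functions $Y_n(\cdot,a)$ are independent of the marked requests in the window. The Mecke formula thus shows that the pair $(\ell,n)$ contributes
$$\tau d_{\ell n}\big(1-\mathbb E\,Y_n(S_n\cup\{\ell\},a)\big)$$
to the mean of the sum in (10).

Caches belong to $S_n$ independently of one another. If $(j,n')$ is a pair of class $\tau$ with $n'\le n$, then (9) gives $\tau\le T_{n'}/M_j\le T_n/M_j$. So cache $j$ belongs to $S_n$ with probability at most $1-e^{-T_nD_j/M_j}$.

Consequently, $S_n$ is stochastically dominated by $S(T_n)$, built from fresh independent clocks of rates $\theta_j=D_j/M_j$ on $\mathcal A$. These clocks are the same for all classes. Monotonicity and the chain rule give
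$$\mathbb E\,Y_n(S_n\cup\{\ell\},a)\le\mathbb E\,Y_n(S(T_n),a)+\mathbb E\,I\big(W_n;Z_\ell(a)\mid Z_{S(T_n)}(a),W_{<n}\big).\tag{11}$$

*Summing over classes.* Multiply (11) by $d_{\ell n}$ and sum over all kept pairs. By (8) and Lemma 9(b), the first terms total at most $\eta\sum_j\theta_jM_j=\eta D$. By (8) and Lemma 9(a) with $X=Z_\ell(a)$, the second terms total at most $\eta^2\Gamma$.

Take expectations in (10), divide by $\tau$, and sum over the classes. With $\tau_{\ell n}$ denoting the class of a kept pair, we obtain
$$(1-2\eta)D\le\eta^2\Gamma+\sum_\tau\frac{\mathbb E[X(a+\tau)-X(a)]}{\tau}+\Lambda c_w\sum_{\text{kept }(\ell,n)}\mathbb E\,Q_{\ell n}(a+\tau_{\ell n}).$$
Integrate over $a\in[0,u]$. There are at most $\Lambda$ classes, so the last two terms contribute at most $\Lambda\,\mathbb E\,C(u+\tau^*)$, where $\tau^*$ is the largest class. Dividing by $u$, letting $u\to\infty$ and using (8) gives
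$$(1-3\eta)G\le\Gamma+\eta^{-2}\Lambda J_{\rm on}.$$
Now apply (5). ∎

### E. Proof of Lemma 6

Causality is clear from the description of the policy.

*Rounding.* By Markov's inequality, the outcomes considered for $(\ell,n)$ have total probability at least $1-2\eta$. So the chosen one uses at most $1/(1-2\eta)$ times the mean memory of that pair. The entries of Table I are nondecreasing in $T$, and the final replacements increase neither memory nor cost. Therefore:

- the options at cache $\ell$ use memory at most $(1+6\eta)M_\ell/(1-2\eta)\le(1+9\eta)M_\ell$;
- the options cost at most $\sum_{\ell,n}\bar c_{\ell n}/\eta$ in total;
- the periods satisfy $\sum_n1/T_n\le2\sum_n\bar\nu_n/\eta$.

*Memory.* At level $T$, member $\ell$ stores $N_Tq_\ell\le N_T\mu_\ell/\nu\le m_\ell$. The term $Tb_\ell$ of $m_\ell$ is already counted in the memory of the options.

Summed over the powers of two with $\omega_\ell T\le1$, the remaining terms $\sigma_\ell\min\{1,L\omega_\ell T\}$ total at most $\sigma_\ell(\lceil\log L\rceil+2)=\eta M_\ell$. So cache $\ell$ uses at most $(1+10\eta)M_\ell\le(1+\varepsilon)M_\ell$.

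*Coded stream.* For $\ell\in U$, a slice of part $U\setminus\{\ell\}$ has size
$$\mu_\ell\Delta\,P(U\setminus\{\ell\})=\mu_\ell\Delta\,P(U)\frac{1-q_\ell}{q_\ell}=\nu\Delta\,P(U).$$
Thus all slices in one XOR have the same size, and a round has total length at most $\nu\Delta$. Level $T$ therefore has fetching cost at most $4N_T/T$.

Cache $\ell$ stores part $U\setminus\{j\}$ for every other $j\in U$, so it can recover its own slice. After $1/(\mu_\ell\Delta)$ rounds, it has delivered all the parts that it does not store. It supplies the other parts from its memory.

*Waiting.* A request therefore leaves within time $1/\mu_\ell$ of reaching the head of its queue. So the queue is dominated by an M/D/1 queue of load
$$\rho=\frac{b_\ell}{\mu_\ell}\le\frac{Tb_\ell}{2m_\ell}\le\frac12.$$
The mean number in that queue is $\rho+\rho^2/(2(1-\rho))\le2\rho$. The waiting cost is thus at most
$$\frac{c_wTb_\ell}{m_\ell}\le\frac{\omega_\ell Tb_\ell}{\min\{1,L\omega_\ell T\}}\le\omega_\ell Tb_\ell+\frac{b_\ell}{L}.$$
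The first term is the cost of the *code* options in Table I. Each such option has $r_{\ell n}T\le1$, so $b_\ell\le N_T/T$. The second terms therefore sum to at most $N_T/T$ over the caches.

The *wait* and *fetch* options cost at most their entries in Table I. The periodic broadcasts cost $\sum_n1/T_n$.

*Freshness.* Every request receives the version last broadcast in full. Under rules 1, 2 and 4, this version is current when the request leaves. Under rule 3, the departure times of requests for content $n$ are independent of its updates, so the mean AoV is at most $\lambda_n/\varphi_n$. As in Appendix A, the refresh rules and all ageing costs add at most $2\sum_n\varphi_n$.

Altogether,
$$J(\pi)\le6\sum_n\frac1{T_n}+\frac1\eta\sum_{\ell,n}\bar c_{\ell n}+2\sum_n\varphi_n\le\frac{12\Phi}{\eta}+2\sum_n\varphi_n.\qquad∎$$

### F. Proof of Proposition 8

(a) A clairvoyant policy broadcasts all contents every $1/(4r)$ time units. Let $K$ be the number of requests that a given cache will receive in the coming period. It is Poisson with mean $N/4$. If $K\le N/2$, the cache keeps the contents that will be requested. Otherwise, it fetches once for each request. By Chebyshev's inequality,
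$$\mathbb E[K\mathbb 1\{K>N/2\}]=\frac N4\,\mathbb P(K\ge N/2)\le1.$$
So a period costs at most $N+L\le2N$ on average, and $J_{\rm off}\le8Nr$.

Now take a causal policy with $\bar Q<\infty$; otherwise there is nothing to prove. Put $\beta=LNr$. Let $K$ now be the total number of requests in $(a,a+t]$, and let $x=X(a+t)-X(a)$.

Apply Lemma 9(c) with all sets equal to $\{\ell\}$. A request of pair $(\ell,n)$ that arrives and leaves within the window satisfies $1-Y_n(\{\ell\},a)\le\min\{1,x\}$. Hence
$$\sum_{\text{requests in the window}}\big(1-Y_n(\{\ell\},a)\big)\le K\min\{1,x\}+Q(a+t)\le\beta tx+|K-\beta t|+Q(a+t).$$
By the chain rule, $\sum_nY_n(\{\ell\},a)\le3N/4$. By causality, the left side therefore has mean at least $\beta t/4$. Averaging over $a$ gives
$$\frac14\le Ft+\frac1{\sqrt{\beta t}}+\frac{\bar Q}{\beta t}.$$
Choosing $\beta t=16(16+\bar Q)$ yields $Ft\ge1/8$, as claimed.

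(b) Each cache always lacks at least $N/4$ contents. By causality, misses therefore occur at rate at least $LNr/4$.

Misses that find another request for the same content waiting somewhere in the network occur at rate at most $Lr\,\mathbb E[Q(t)]=c_w\mathbb E[Q(t)]$. Every other miss needs a broadcast of its content before it leaves, and these broadcasts are distinct. At most $N$ such misses are waiting at any time. Thus $\mathbb E[C(u)]\ge LNru/4-N$.

(c) Apply Lemma 9(c) with all sets equal to $\{1\}$ and $t=1/r$. This gives
$$X(a+t)-X(a)+Q(a+t)\ge\sum_{n\text{ requested in }(a,a+t]}\big(1-Y_n(\{1\},a)\big)_+.$$
For a causal policy, the right side has mean at least $(1-1/e)d$, because $\sum_nY_n(\{1\},a)\le N-d$. Multiplying by $r=c_w$ and averaging over $a$ gives the bound on $J_{\rm on}$.

A clairvoyant policy uses phases of length $\ln(d/2)/r$ and holds $N-d$ whole contents. The number of contents not requested in a phase is binomial with mean $2d$. By Chebyshev's inequality, it is less than $d$ with probability at most $2/d$.

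If it is at least $d$, the policy makes at most $d$ fetches at the start of the phase, so that only unrequested contents are missing. Otherwise, it leaves the cache unchanged and fetches once per miss. The contents missing at the start of a phase depend only on earlier phases. So the number of requests for them is Poisson with mean $d\ln(d/2)$. By the Cauchy–Schwarz inequality, the second case adds $O(\sqrt d\,\ln d)$ to the mean cost of a phase. Hence $J_{\rm off}\le(1+o(1))\,rd/\ln d$. ∎
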